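\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{A Matrix-Independent Equivalence Threshold for Recovering Sparse Nonnegative Signals via the Fraction Function Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse nonnegative signals are often sought by minimizing the fraction function $\sum_i ax_i/(1+ax_i)$ in place of the $\ell_0$-norm. Cui, Li, Wen and Peng proved that, for exact measurements, every minimizer is sparsest once $a$ exceeds a constant determined by all the vertices of the feasible set. That constant can be arbitrarily large, and it has no counterpart under a least-squares constraint. In this paper, we prove the equivalence under the constraint $\|Ax-b\|_2\le\eps$, with a parameter that depends on $A$ only through its largest column norm $L$. Firstly, for every $A$ and $b$, the tolerances $\eps$ at which the optimal sparsity is at most $k$ and the equivalence fails have Lebesgue measure at most $40k^{3/2}L/a$. With an extra logarithmic factor, the bound holds for all larger parameters simultaneously. Secondly, if the measurements carry Gaussian noise of level $\sigma$, then at any fixed tolerance $\eps\ge\sigma\sqrt m$ the failure probability is $O(k^3L^2/(a\sigma)^2)$ up to a logarithm, for every matrix with $m$ rows and every signal. Finally, we show that the order $k^{3/2}L/a$ is optimal and that the exceptional tolerances cannot be removed.
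\end{abstract}

\section{Introduction}\label{s1}
In imaging, machine learning and many other applications, one wants to explain the data by a nonnegative combination of as few known patterns as possible. This leads to the minimization
\begin{equation}
(P_{0,\eps}^{\geq})\qquad \min_{x\in\R^n}\|x\|_0\quad\text{subject to}\quad\|Ax-b\|\le\eps,\ \ x\ge0,
\end{equation}
where $A\in\R^{m\times n}$, $b\in\R^m$, $\|\cdot\|$ is the Euclidean norm, and $\|x\|_0$ is the size of the support of $x$. The tolerance $\eps\ge0$ allows for noise. We denote the optimal value by $s(\eps)$. Problems of this kind are NP-hard (see, e.g., \cite{nat}), and a common remedy is to use the continuous penalty
\begin{equation}
P_a(x)=\sum_{i=1}^n\rho_a(x_i),\qquad\rho_a(t)=\frac{a|t|}{1+a|t|},\qquad a>0 .
\end{equation}
The fraction function $\rho_a$ is, up to normalization, the transformed $\ell_1$ penalty of \cite{zx}. The resulting problem is
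\begin{equation}
(FP_{a,\eps}^{\geq})\qquad \min_{x\in\R^n}P_a(x)\quad\text{subject to}\quad\|Ax-b\|\le\eps,\ \ x\ge0 .
\end{equation}

Cui, Li, Wen and Peng \cite[Theorem 3]{cui} proved that, for $\eps=0$, all optimal solutions of the second problem solve the first whenever
\begin{equation}\label{old}
a>s(0)/r(A,b),
\end{equation}
where $r(A,b)$ is the smallest positive coordinate of any vertex of the feasible set. The signed version is in \cite{li}, and similar theorems hold for other concave penalties on polyhedra (see, e.g., \cite{bmr,rss,fm,pyl,lethi}). The closest results with a positive tolerance are the following. Yang, Chen and Xiang \cite{ycx} treat the $\ell_p$ penalty with the residual measured in $\ell_1$ or $\ell_\infty$, where the feasible set is still a polyhedron. Pan and Chen \cite{pc} allow the Euclidean norm for capped penalties, which are constant beyond a cutoff, and their cutoff depends on the instance. For the fraction function under a Euclidean constraint, \cite{li,zx} bound the estimation error under a restricted isometry condition, but do not show that the minimizers are sparsest.

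The constant in (\ref{old}) involves every vertex, and it is not bounded in terms of the dimensions, the column norms and $\|b\|$. We show that such behavior is confined to a small set of tolerances, and that measurement noise makes it unlikely. Our only assumption on $A$ is that its columns satisfy $\|A_i\|\le L$. For sparsity at most $k$, a parameter of order
\begin{equation}\label{new}
k^{3/2}L/\delta
\end{equation}
gives the equivalence at all tolerances outside a set of measure $\delta$ (Theorem \ref{t1}), and this order is optimal (Theorem \ref{t5}). Up to a logarithmic factor, (\ref{new}) is a threshold in the same sense as (\ref{old}): every larger parameter also works (Theorem \ref{t2}). For noisy data the tolerance can be fixed in advance (Theorems \ref{t3} and \ref{t4}). None of these bounds involves $n$, a condition number, or the size of the nonzero entries. To our knowledge, they are the first such bounds for $(FP_{a,\eps}^{\geq})$. For $\eps=0$ no bound of this kind is possible, and there we give only an elementary sharpening of (\ref{old}) (Corollary \ref{c1}). The viewpoint is that of smoothed analysis \cite{st,bv}, which was recently applied to exact quadratic regularization in \cite{fr}.

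Section \ref{s2} contains the deterministic results, and Section \ref{s3} treats Gaussian noise. Section \ref{s4} gives examples and the matching lower bound. Section \ref{s5} closes with a summary.

\section{Equivalence of $(P_{0,\eps}^{\geq})$ and $(FP_{a,\eps}^{\geq})$}\label{s2}
In this section, we describe the minimizers that are not sparsest, and then bound the set of tolerances at which they occur, first for one parameter and then for all large parameters.

\subsection{Minimizers that are not sparsest}
We begin with notation and a standard covering lemma. The letter $C$ denotes absolute constants, $|E|$ is Lebesgue measure, and $\ln_+=\max\{\ln,0\}$.

\begin{definition}
The equivalence \emph{fails} at $(\eps,a)$ if some optimal solution of $(FP_{a,\eps}^{\geq})$ does not solve $(P_{0,\eps}^{\geq})$. The \emph{equivalence threshold} $a^*(\eps)$ is the supremum of the parameters at which it fails, with $\sup\emptyset=0$. For an integer $k\ge1$, let
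\[
E_k(a)=\{\eps\ge0:\ s(\eps)\le k\text{ and the equivalence fails at }(\eps,a)\},\qquad E_k^*(a)=\bigcup_{a'\ge a}E_k(a').
\]
\end{definition}

These sets, and the failure events considered below, are semialgebraic and hence measurable. If $(FP_{a,\eps}^{\geq})$ is feasible, it has an optimal solution. Indeed, $P_a$ is concave and bounded below on the orthant, so a support with dependent columns can be shrunk along a null direction without increasing $P_a$, and the feasible vectors supported on independent columns form a compact set. In particular $s(\eps)\le m$, so the choice $k=m$ imposes no restriction.

For $\mu>0$, the substitution
\begin{equation}\label{scale}
(A,b,\eps,a,x)\longmapsto(A/L,\ \mu b/L,\ \mu\eps/L,\ a/\mu,\ \mu x)
\end{equation}
preserves feasibility, sparsity and the value of the penalty. \emph{We therefore take $L=1$ in all lemmas and proofs.}

It is convenient to work with $t=\eps^2$. For $E\subset[0,\infty)$, put $M(E,u)=|\{\eps^2:\eps\in E,\ \eps\le u\}|$. By Fubini's theorem,
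\begin{equation}\label{fub}
|E|=\frac12\int_0^\infty\frac{M(E,u)}{u^2}\,du .
\end{equation}

The next lemma is the covering argument behind the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{l1}
Let $F$ be nondecreasing on $[0,\infty)$ with values in an interval of length $V$, and let $\nu>0$. If every $t\in E$ admits $\tau_t>0$ with $F(t+\tau_t)-F(t)\ge\nu\tau_t$, then $|E|\le2V/\nu$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the intervals $(t,t+\tau_t)$. The points of $E\setminus U$ have disjoint intervals, so they are countable. A compact subset of $U$ has a minimal finite subcover, which splits into two families of disjoint intervals. Each family has total length at most $V/\nu$. Hence $|U|\le2V/\nu$.
\end{proof}

Suppose now that $z$ is an optimal solution of $(FP_{a,\eps}^{\geq})$ with $s+p$ nonzero entries, where $s=s(\eps)$ and $p\ge1$. Then $s\ge1$ and $\eps<\|b\|$, since otherwise $0$ is the only optimal solution. Relabel the columns so that $0<z_1\le\dots\le z_{s+p}$. We call $z_1,\dots,z_p$ the \emph{tail} and the other $s$ entries the \emph{head}, and we write
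\[
\alpha=1/a,\qquad\theta=z_1+\dots+z_p,\qquad y=z_{p+1},\qquad c_i=\langle A_i,b-Az\rangle .
\]
Let also $d_j=\min\{\|Ax-b\|:x\ge0,\ \|x\|_0\le j\}$. For every $v\in\R^n$ we have
\begin{equation}\label{res}
\|b-A(z-v)\|^2\le\eps^2+2\sum_ic_iv_i+\|Av\|^2,\qquad\|Av\|\le\|v\|_1 .
\end{equation}

Comparing a minimizer with a vector that has one entry removed is a familiar device for regularized problems \cite{cxy,li}. In part (2) below we also increase a second entry, which gives a bound free of any Lagrange multiplier.

\begin{lemma}\label{l2}
With this notation, the following statements hold.
\begin{itemize}
\item[(1)] $P_a(z)<s$, $\ \theta<s\alpha$, and $\ \sum_{i\le p}\rho_a(z_i)+\big(s-P_a(z)\big)\le s\alpha/(\alpha+y)$.
\item[(2)] $c_i=c_1(\alpha+z_1)^2/(\alpha+z_i)^2$ for $i\le s+p$, and $0\le c_1\le\min\{\eps,\frac92(\alpha+z_2)\}$.
\item[(3)] $\eps^2<d_{s-1}^2\le\eps^2+10(s\alpha+y)^2$.
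\item[(4)] If $y>5s\alpha$, then $\theta<\alpha/4$ and $\sum_{i\le p}\rho_a(z_i)\ge4\theta/(5\alpha)$.
\end{itemize}
\end{lemma}
\begin{proof}
(1) A sparsest feasible vector has penalty less than $s$, so $P_a(z)<s$. Each head entry contributes at least $1-\alpha/(\alpha+y)$ to $P_a(z)$, which gives the third inequality. On the tail $\rho_a(z_i)\ge z_i/(\alpha+y)$, and $\theta<s\alpha$ follows.

(2) The Fritz John conditions on the support give $\nu_0,\nu_1\ge0$, not both zero, with $\nu_0\rho_a'(z_i)=\nu_1c_i$. Since $\rho_a'(z_i)=\alpha/(\alpha+z_i)^2>0$, we have $\nu_1>0$. This proves the formula and $c_1\ge0$. Clearly $c_1\le\eps$.

For the remaining bound we may take $\alpha=1$, by (\ref{scale}). Replace $z_2$ by $0$ and $z_1$ by $z_1+h$, where $h=z_2(1+\rho_1(z_1))\le2z_2$. As $1+z_1+h\le(1+z_1)(1+z_2)$, we have
\[
\rho_1(z_1+h)-\rho_1(z_1)\le\frac{\rho_1(z_2)}{1+z_1}<\rho_1(z_2).
\]
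The new vector has a smaller penalty, so it is infeasible. By (\ref{res}), $0<2c_2z_2-2c_1h+9z_2^2$. Using $c_2\le c_1(1+z_1)/(1+z_2)$ and $\rho_1(z_1)\ge z_1/(1+z_2)$, we obtain
\[
9z_2>2c_1\Big(1+\frac{z_1}{1+z_2}-\frac{1+z_1}{1+z_2}\Big)=\frac{2c_1z_2}{1+z_2}.
\]

(3) The first inequality is the minimality of $s$. For the second, remove $z_1,\dots,z_{p+1}$, whose sum is less than $s\alpha+y$. Since $z_2\le y$, part (2) gives $c_i\le\frac92(s\alpha+y)$, and (\ref{res}) applies.

(4) By (1), $\sum_{i\le p}\rho_a(z_i)<1/5$. Each tail entry is then less than $\alpha/4$, so $\rho_a(z_i)\ge4z_i/(5\alpha)$. Summing gives both claims.
\end{proof}

Part (1) already contains the theorem of \cite{cui}.

\begin{corollary}\label{c1}
Let $\eps=0$, and let $\theta_0$ and $y_0$ be the least values of $\theta$ and $y$ over the vertices of the feasible set that are not sparsest. The equivalence holds if there is no such vertex, or if $\rho_a(\theta_0)(1+ay_0)\ge s(0)$. The latter condition is implied by (\ref{old}).
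\end{corollary}
\begin{proof}
By strict concavity, every optimal solution is a vertex \cite[Lemma 1]{cui}. If one is not sparsest, Lemma \ref{l2}(1) and the subadditivity of $\rho_a$ give $\rho_a(\theta)(1+ay)<s(0)$. Finally, $\theta_0,y_0\ge r=r(A,b)$ and $\rho_a(r)(1+ar)=ar$.
\end{proof}

When $a\ge1$ and $s\le k$, we say that the failure is of the \emph{first kind} if $y\le5k$, and of the \emph{second kind} if $y>5k$. Lemma \ref{l2}(4) applies to the second kind. By Lemma \ref{l2}(3), a failure of the first kind implies
\begin{equation}\label{first}
\eps^2<d_j^2\le\eps^2+360k^2\quad\text{for some }j\in\{0,\dots,k-1\}.
\end{equation}
This condition does not involve $a$, and it confines $\eps^2$ to a set of measure at most $360k^3$.

\subsection{Equivalence for a given parameter}
Failures of the second kind may come from exponentially many supports. We avoid counting supports by showing that the optimal value falls steeply at each such failure. Take $a=1$, fix $u>0$, and define
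\[
g(t)=\min\{P_1(x):x\ge0,\ \|Ax-b\|^2\le t\},\qquad w(v)=\min\Big\{4u,\ \frac{18k}{\lceil v\rceil-v}\Big\},
\]
with $\min\emptyset=\infty$ and $w=4u$ at the integers. The function
\begin{equation}\label{F}
F(t)=\int_0^kw(v)\,\mathbf 1\{g(t)<v\}\,dv
\end{equation}
is nondecreasing. Its values lie in $[0,V]$, where
\begin{equation}\label{V}
V=\int_0^kw(v)\,dv=k\int_0^1\min\{4u,18k/v\}\,dv\le18k^2\big(1+\ln_+(u/k)\big).
\end{equation}

\begin{lemma}\label{l3}
If a failure of the second kind occurs at $(\eps,1)$ with $\eps\le u$, then $F(\eps^2+\tau)-F(\eps^2)\ge\tau$ for all sufficiently small $\tau>0$.
\end{lemma}
\begin{proof}
Put $g_0=g(\eps^2)=P_1(z)\in(0,s)$ and $w_0=w(g_0)$. By Lemma \ref{l2}(1) and (2), $c_1\le u$ and
\[
c_1\le\tfrac92(1+y)\le\frac{9k}{2(s-g_0)}.
\]
Since $s\ge\lceil g_0\rceil$, this gives $c_1\le w_0/4$. Lower $z_1$ by $h=7\tau/(4w_0)$. For small $\tau$, the squared residual grows by at most $2c_1h+h^2\le\tau$. As $z_1<1/4$, the penalty drops by at least $16h/25$. Hence
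\[
g(\eps^2+\tau)\le g_0-\frac{28\tau}{25w_0},
\]
and the claim follows because $w$ is left-continuous at $g_0$.
\end{proof}

\begin{theorem}\label{t1}
For every matrix $A$ with column norms at most $L$, every $b$, every $k\ge1$ and every $a>0$,
\[
|E_k(a)|\le40\,k^{3/2}L/a .
\]
\end{theorem}
\begin{proof}
By (\ref{scale}), take $a=1$. We use (\ref{first}) for the first kind, and Lemmas \ref{l1} and \ref{l3} for the second. This gives $M(E_k(1),u)\le360k^3+2V$. Since also $M(E_k(1),u)\le u^2$, we have
\[
M(E_k(1),u)\le\min\{u^2,400k^3\}+36k^2\ln_+(u/k).
\]
By (\ref{fub}), $|E_k(1)|\le20k^{3/2}+18k$.
\end{proof}

\subsection{Equivalence for all large parameters}
The set $E_k(a)$ moves with $a$, so Theorem \ref{t1} does not bound the threshold $a^*(\eps)$. For this we need a single monotone quantity that detects a failure at any parameter. We obtain it from the convexity of $1/(\alpha+x_i)$ in $\alpha$. The idea of measuring a convex cap together with its dual cap is borrowed from polytope approximation \cite{afm}.

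\begin{lemma}\label{l4}
For a convex $\Lambda$-Lipschitz function $f:[0,1]\to[0,H]$, let $f^*(\beta)=\max_{0\le\alpha\le1}(\beta\alpha-f(\alpha))$ and
\[
\Psi(f)=\int_0^1f(\alpha)\,d\alpha-\frac1\Lambda\int_{-2\Lambda}^{2\Lambda}f^*(\beta)\,d\beta .
\]
Then $\Psi$ is nondecreasing in $f$, and its values lie in an interval of length $5H$. If $f\le\tilde f$ are two such functions and $\max(\tilde f-f)\ge\eta>0$, then
\[
\Psi(\tilde f)-\Psi(f)\ge\eta\min\big\{1,\sqrt{\eta/(2\Lambda)}\big\}.
\]
\end{lemma}
\begin{proof}
Conjugation reverses order, so both terms of $\Psi$ are nondecreasing, and $\Psi(0)\le\Psi(f)\le\Psi(H)=\Psi(0)+5H$.

Take a supporting line of $\tilde f$, with slope $\beta_0\in[-\Lambda,\Lambda]$, at a point where $\tilde f-f\ge\eta$. Lower it to a line $l$ for which the concave function $\phi=l-f$ has maximum exactly $\eta$, attained at $\alpha_1$. Let $\omega>0$ be the length of the interval $\{\phi\ge\eta/2\}$. Then the first term of $\Psi$ increases by at least $\omega\eta/2$.

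By concavity, $\phi(\alpha)\le\eta-\eta|\alpha-\alpha_1|/(2\omega)$ when $|\alpha-\alpha_1|>\omega$. Let $|\beta-\beta_0|\le\eta/(4\omega)$. Treating the cases $|\alpha-\alpha_1|\le2\omega$ and $|\alpha-\alpha_1|>2\omega$ separately, we get
\[
(\beta-\beta_0)(\alpha-\alpha_1)+\min\{0,\phi(\alpha)\}\le\eta/2\qquad(0\le\alpha\le1).
\]
Since $\tilde f\ge\max\{l,f\}=l-\min\{0,\phi\}$, it follows that
\[
\tilde f^*(\beta)\le\beta\alpha_1-l(\alpha_1)+\eta/2\le f^*(\beta)-\eta/2 .
\]
So the second term of $\Psi$ increases by at least $\min\{\eta,\eta^2/(4\Lambda\omega)\}$. Finally, $\omega\eta/2+\eta^2/(4\Lambda\omega)\ge\eta\sqrt{\eta/(2\Lambda)}$.
\end{proof}

\begin{lemma}\label{l5}
For every $u>0$, we have $M(E_k^*(1),u)\le Ck^{9/4}\sqrt u\,\ln(e+\|b\|)$.
\end{lemma}
\begin{proof}
For $u\le k^{3/2}$ the trivial bound $u^2$ suffices, so let $u>k^{3/2}$. By (\ref{first}), failures of the first kind contribute at most $360k^3\le360k^{9/4}\sqrt u$.

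Fix $s\in\{1,\dots,k\}$ and $Q\in\{5k,10k,20k,\dots\}$. Consider the failures of the second kind with $\eps\le u$, $a\ge1$, $s(\eps)=s$ and $Q\le y<2Q$. The following quantities depend on neither $\eps$ nor $a$:
\begin{gather*}
B=2\|b\|+5,\qquad q=\min\{Q,B\},\qquad D_s=\min\{u,d_{s-1}\}^2-\min\{u,d_{s+1}\}^2,\\
Y_s=\max\{6,\sqrt{D_s}\},\qquad c=\min\{Y_s,10q\},\qquad\xi=\frac{c}{10q^2}.
\end{gather*}
Note that $q\ge5$, $c\ge6$ and $\xi\le1/5$.

\emph{Step 1: $c_1\le c$.} Lemma \ref{l2}(2) gives $c_1\le\frac92(1+2Q)\le10Q$ and $c_1\le\eps<B$, so $c_1\le10q$. If $p\ge2$, then $z_2<1/4$ and $c_1<6$. If $p=1$, increasing $z_1$ by $c_1$ gives an $(s+1)$-sparse vector with squared residual at most $\eps^2-c_1^2$. Then $c_1^2\le\eps^2-d_{s+1}^2\le D_s$. In both cases $c_1\le Y_s$.

\emph{Step 2: a cheaper $s$-sparse vector.} Let $\bar z$ be $z$ with its tail set to zero. Let $v$ be a multiple of the unit vector $e_{p+1}$ if $Q\le B$, and a multiple of $\bar z$ if $Q>B$, normalized by
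\[
Q^2\sum_{i=p+1}^{p+s}v_i/z_i^2=\xi .
\]
In the first case $v_{p+1}\le4\xi$. In the second case the factor is at most $2\xi/Q$, and $\|A\bar z\|\le\|b\|+\eps+\theta\le B$. In both cases $0\le v\le\bar z/2$ and $\|Av\|\le4\xi q/Q$. Thus $x=\bar z-v$ belongs to the set $\mathcal X$ of nonnegative vectors with exactly $s$ nonzero entries, each at least $Q/2$.

Put $\eta=(Q^2\theta+\xi)/2$ and $\tau=14c\eta/Q^2$. On the head, Lemma \ref{l2}(2) gives $c_i\le\frac{25}{16}c/z_i^2$. By (\ref{res}),
\begin{equation}\label{r2}
\|Ax-b\|^2-\eps^2\le2c\theta+\frac{25c\xi}{8Q^2}+2\theta^2+\frac{32\xi^2q^2}{Q^2}\le3c\theta+\frac{7c\xi}{Q^2}\le\tau .
\end{equation}
Also $\alpha\le1$, and $\alpha+z_i\le\frac65z_i$ on the head. By Lemma \ref{l2}(4) and concavity,
\begin{equation}\label{p2}
P_a(z)-P_a(x)\ge\frac{4\theta}{5\alpha}+\frac{25\alpha\xi}{36Q^2}\ge\frac{\alpha\eta}{Q^2}.
\end{equation}

\emph{Step 3: the monotone quantity.} For $t\ge0$ and $\gamma\in[0,1]$, define
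\[
f_t(\gamma)=Q^2\sup\Big\{\sum_{i:\,x_i'>0}\frac1{\gamma+x_i'}:\ x'\in\mathcal X,\ \|Ax'-b\|^2\le t\Big\},
\]
with $\sup\emptyset=0$. Each $f_t$ is convex and $4k$-Lipschitz with values in $[0,2kQ]$, and $f_t$ is nondecreasing in $t$. At $\gamma=\alpha$ the sum equals $(s-P_a(x'))/\alpha$. Since $z$ is optimal and $P_a(z)<s$, we have $f_{\eps^2}(\alpha)\le Q^2(s-P_a(z))/\alpha$. Together with (\ref{r2}) and (\ref{p2}), this gives
\[
f_{\eps^2+\tau}(\alpha)\ge f_{\eps^2}(\alpha)+\eta .
\]
We apply Lemma \ref{l4} with $\Lambda=4k$ and $H=2kQ$. As $\eta\ge\xi/2$,
\[
\Psi(f_{\eps^2+\tau})-\Psi(f_{\eps^2})\ge\eta\sqrt{\frac{\xi}{16k}}\ge\frac{Q^2}{180\,q\sqrt{ck}}\;\tau .
\]
By Lemma \ref{l1} for $t\mapsto\Psi(f_t)$, the values $\eps^2$ belonging to the pair $(s,Q)$ have measure at most
\[
3600\,k^{3/2}\sqrt{Y_s}\,\min\{1,B/Q\}.
\]

\emph{Step 4: summation.} We have $\sum_Q\min\{1,B/Q\}\le C\ln(e+\|b\|)$. Telescoping gives $\sum_{s\le k}D_s\le2u^2$, so H\"older's inequality yields
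\[
\sum_{s\le k}\sqrt{Y_s}\le\sqrt6\,k+k^{3/4}(2u^2)^{1/4}\le4k^{3/4}\sqrt u .
\]
This proves the lemma.
\end{proof}

\begin{theorem}\label{t2}
For every matrix $A$ with column norms at most $L$, every $b$, every $k\ge1$ and every $a>0$,
\[
|E_k^*(a)|\le C\,\frac{k^{3/2}L}{a}\,\ln^{2/3}\Big(e+\frac{a\|b\|}{L}\Big).
\]
That is, outside a set of tolerances of this measure, if $s(\eps)\le k$, then for all $a'\ge a$ every optimal solution of $(FP_{a',\eps}^{\geq})$ solves $(P_{0,\eps}^{\geq})$.
\end{theorem}
\begin{proof}
By (\ref{scale}), take $a=1$. Let $J=Ck^{9/4}\ln(e+\|b\|)$, with the constant of Lemma \ref{l5}. By (\ref{fub}),
\[
|E_k^*(1)|\le\frac12\int_0^\infty\min\{1,Ju^{-3/2}\}\,du=\frac32J^{2/3}.\qedhere
\]
\end{proof}

Taking $k=m$ and $a\to\infty$ shows that $a^*(\eps)$ is finite for almost every $\eps$. The theorems also apply to exact data. Suppose that $Ax=b$ has a $k$-sparse nonnegative solution, and draw $\eps$ uniformly from $[0,\delta]$. With probability at least $1-40k^{3/2}L/(a\delta)$, every minimizer is sparsest for its tolerance. It then has at most $k$ nonzero entries and residual at most $\delta$, however small $r(A,b)$ is.

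\section{Equivalence under Gaussian measurement noise}\label{s3}
In this section, the tolerance $\eps>0$ is fixed and $b\sim N(\bar b,\sigma^2I_m)$, where $\bar b$ is arbitrary. We write $\varphi$ for the density of $b$, and set
\[
\Gamma=\frac1{2\eps}\Big(\frac m\eps+\frac{\sqrt m}\sigma\Big).
\]
If $\eps\ge\sigma\sqrt m$, the typical length of the noise, then $\Gamma\le\sigma^{-2}$.

The following is a reverse isoperimetric inequality for parallel sets, of the type proved by Jog \cite{jog} and Nayar \cite{nayar}. We include a proof of the form that we need.

\begin{lemma}\label{l6}
For every nonempty $\mathcal K\subset\R^m$ and every $\tau>0$,
\[
\Pr\{\eps^2\le\operatorname{dist}(b,\mathcal K)^2\le\eps^2+\tau\}\le\Gamma\tau .
\]
\end{lemma}
\begin{proof}
Let $\mathcal K$ be finite first. The Voronoi cell of $\zeta\in\mathcal K$ is convex and contains $\zeta$. For a unit vector $\omega$, let $R\in(0,\infty]$ be the distance from $\zeta$ at which the ray in direction $\omega$ leaves the cell. For $\eps\le\varrho<R$,
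\[
\varrho^{m-1}\varphi(\zeta+\varrho\omega)=\frac1\varrho\int_0^\varrho\frac{d}{dv}\big[v^m\varphi(\zeta+v\omega)\big]dv\le\int_0^{R}v^{m-1}\Big(\frac m\eps\varphi+\|\nabla\varphi\|\Big)(\zeta+v\omega)\,dv .
\]
Integrate over those $\varrho$ with $\varrho^2\le\eps^2+\tau$, an interval of length at most $\tau/(2\eps)$. Then integrate over $\omega$ and sum over the cells. Since $\int\|\nabla\varphi\|\le\sqrt m/\sigma$, the result is at most $\Gamma\tau$.

For general $\mathcal K$, take increasing finite subsets with dense union. Their distances to $b$ decrease to $\operatorname{dist}(b,\mathcal K)$. Apply the finite case with $\tau'>\tau$, use Fatou's lemma, and let $\tau'\downarrow\tau$.
\end{proof}

\begin{theorem}\label{t3}
For every matrix $A$ with column norms at most $L$, every $\bar b$, every $k\ge1$ and every $a>0$,
\[
\Pr\{s(\eps)\le k\text{ and the equivalence fails at }(\eps,a)\}\le\frac{\Gamma L^2}{a^2}\Big(378k^3+18k^2\ln_+\frac{a\eps}{kL}\Big).
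\]
\end{theorem}
\begin{proof}
The substitution (\ref{scale}) with $\mu=a$ multiplies $\Gamma$ by $L^2/a^2$, so we may take $a=1$. Each $d_j$ is the distance from $b$ to a fixed set. By (\ref{first}) and Lemma \ref{l6}, a failure of the first kind has probability at most $360k^3\Gamma$.

For the second kind, use (\ref{F}) with $u=\eps$; the weight $w$ does not depend on $b$. Let $\mathcal K_v=\{Ax:x\ge0,\ P_1(x)<v\}$. If $g(\eps^2+\tau)<v\le g(\eps^2)$, then $\eps^2\le\operatorname{dist}(b,\mathcal K_v)^2\le\eps^2+\tau$. Lemma \ref{l6} and Fubini's theorem give
\[
\mathbb E\big[F(\eps^2+\tau)-F(\eps^2)\big]\le V\Gamma\tau .
\]
Divide by $\tau$ and let $\tau\downarrow0$ along a sequence. By Lemma \ref{l3} and Fatou's lemma, a failure of the second kind has probability at most $V\Gamma$. Now apply (\ref{V}).
\end{proof}

For instance, let $\bar b=Ax^0$ with $x^0\ge0$ and $\|x^0\|_0\le k$, and take $\eps=\sigma(\sqrt m+h)$ with $h>0$. By Gaussian concentration, $x^0$ is feasible with probability at least $1-e^{-h^2/2}$. Up to the logarithm, a large multiple of $k^{3/2}L/\sigma$ is therefore a sufficient parameter, whatever the matrix and the signal are.

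Furthermore, the threshold itself has a polynomial tail bound.

\begin{theorem}\label{t4}
Let $\Theta=(\|\bar b\|^2+m\sigma^2)^{1/2}$. Under the assumptions of Theorem \ref{t3},
\[
\Pr\{s(\eps)\le k\text{ and }a^*(\eps)>a\}\le C\,\frac\Theta\sigma\Big(\frac{k^{3/2}L}{a\eps}\Big)^{3/2}\ln\Big(e+\frac{a\Theta}L\Big).
\]
\end{theorem}
\begin{proof}
Take $a=1$, and let $\mathcal B$ be the set of data $b$ for which $\eps\in E_k^*(1)$. It suffices to bound $\Pr(\mathcal B)$. Fix a unit vector $\omega$ and an integer $j$, and suppose that $e^v\omega\in\mathcal B$ with $v\in[j,j+1]$. By (\ref{scale}) with $\mu=e^{j-v}\le1$, the tolerance $e^{j-v}\eps$ belongs to $E_k^*(1)$ for the data $e^j\omega$. The derivative of its square in $v$ has modulus at least $2e^{-2}\eps^2$. By Lemma \ref{l5}, such $v$ have measure at most
\[
Ck^{9/4}\eps^{-3/2}\ln(e+e^j).
\]
In the coordinates $(v,\omega)$, the density of $b$ is $\psi(v)=e^{mv}\varphi(e^v\omega)$. It satisfies
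\[
\max_{[j,j+1]}\psi\le\int_j^{j+1}(\psi+|\psi'|)\,dv,\qquad\frac{\psi'}\psi=S(b):=m-\frac{\langle b,b-\bar b\rangle}{\sigma^2}.
\]
Summing over $j$ and integrating over $\omega$, we obtain
\[
\Pr(\mathcal B)\le Ck^{9/4}\eps^{-3/2}\,\mathbb E\big[(1+|S(b)|)\ln(e+\|b\|)\big].
\]
Here $\mathbb E\,S(b)^2=2m+\|\bar b\|^2/\sigma^2\le2\Theta^2/\sigma^2$ and $\Theta\ge\sigma$. The function $\ln^2(e+t)$ is concave for $t\ge0$, so $\mathbb E\ln^2(e+\|b\|)\le\ln^2(e+\Theta)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

Theorems \ref{t1}--\ref{t4} also hold without the constraint $x\ge0$. To see this, apply them to the matrix $[A,-A]$, and represent a signed vector by its positive and negative parts.

\section{Examples and sharpness}\label{s4}
In this section, we show that no bound of our type can hold at every tolerance, and that the order in Theorem \ref{t1} is the right one.

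\begin{example}
Let $\eps=0$, $0<\eta<1$ and $b=(1,\eta)^T$, and let $A$ have columns $e_1$, $e_2$ and $b/2$. The vertices are $(0,0,2)$ and $(1,\eta,0)$. The second has the smaller penalty whenever $(1+a)(1+2a)\le1/\eta$. Hence $a^*(0)$ is unbounded as $\eta\to0$, although $m$, $n$, $L$ and $\|b\|$ stay bounded. Corollary \ref{c1} gives the correct order $\eta^{-1/2}$, whereas (\ref{old}) gives $\eta^{-1}$.
\end{example}

\begin{example}
Let $A=I_2$, $b=(1,1)^T$ and $\eps=1$. The sparsest feasible vectors are $(1,0)$ and $(0,1)$. The feasible vector $(1-h,1-\sqrt{1-h^2})$ has penalty $\rho_a(1)-h\rho_a'(1)+O(h^2)$ as $h\downarrow0$. So the equivalence fails for every $a$, and $a^*(1)=\infty$.
\end{example}

\begin{theorem}\label{t5}
For every $k\ge2$ and all $a,L>0$, there are a matrix $A$ with column norms at most $L$ and a vector $b$ such that $|E_k(a)|\ge k^{3/2}L/(21a)$.
\end{theorem}
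\begin{proof}
Take $a=1$ and $K=\lfloor k/2\rfloor\ge k/3$. We work in $\R^{2K+1}\times\R^K$, with standard bases $(e_i)$ and $(e_j')$, and put $e'_{K+1}=e'_1$. The columns of $A$ are the $2K+1$ unit columns $(e_i,0)$ and
\[
U_j=\tfrac12\big(\kappa(e_1+\dots+e_{K+1}),\ e_j'-e_{j+1}'\big),\qquad1\le j\le K,
\]
where $\kappa>0$ is sufficiently small in terms of $K$. Let $b=\frac K2(e_1+\dots+e_{2K+1},0)$. We claim that $\eps\in E_k(1)$ whenever
\begin{equation}\label{win}
q\le(2\eps/K)^2\le q+\tfrac12\quad\text{for some }q\in\{0,\dots,K\}.
\end{equation}

Give every $U_j$ the coefficient $1/\kappa$, and give $K-q$ of the last $K$ unit columns the coefficient $K/2$. This vector is feasible, so $s(\eps)\le2K-q\le k$.

Let $x$ be a sparsest feasible vector, with coefficients $x_j'$ on the $U_j$. The last $K$ rows give $|x_j'-x_{j+1}'|\le2\eps\le2K^2$. Suppose that some $x_j'\le4K$. Then $\sum_jx_j'\le6K^4$, so each unused unit column leaves, in its own row, a squared residual of at least
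\[
\Big(\frac K2-3\kappa K^4\Big)^2>\frac{K+1/2}{K+1}\Big(\frac K2\Big)^2 .
\]
By (\ref{win}), at most $q$ unit columns are unused. Then $\|x\|_0\ge2K+1-q$, a contradiction.

Thus all $x_j'>4K$, and these entries contribute more than $K-\frac14$ to $P_1(x)$. Set them to zero, and set the coefficients of the first $K+1$ unit columns to $K/2$. The residual does not increase, and these $K+1$ entries contribute $(K+1)K/(K+2)\le K-\frac13$. So no sparsest vector is optimal for $(FP_{1,\eps}^{\geq})$, which proves the claim.

The tolerances in (\ref{win}) have measure
\[
\frac K2\sum_{q=0}^K\Big(\sqrt{q+\tfrac12}-\sqrt q\Big)\ge\frac K4\sqrt{K+1}\ge\frac{k^{3/2}}{21}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{s5}
We extended the equivalence between fraction function minimization and $\ell_0$-minimization from exact measurements to a least-squares constraint, and removed its dependence on the vertices of the feasible set. In the worst case, the exceptional tolerances for one parameter have measure of exact order $k^{3/2}L/a$. The same bound holds for all larger parameters at once, up to a logarithmic factor, and Gaussian noise gives the equivalence with high probability at a fixed tolerance. We have not determined whether the logarithm in Theorem \ref{t2} is needed, or whether the dependence on $k$ in Theorems \ref{t3} and \ref{t4} is optimal. Like (\ref{old}), the results concern global minimizers, and they do not assert that an iterative algorithm finds one.

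\begin{thebibliography}{99}
\bibitem{nat} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{zx} S. Zhang and J. Xin, ``Minimization of transformed $L_1$ penalty: theory, difference of convex function algorithm, and robust application in compressed sensing,'' arXiv:1411.5735.
\bibitem{cui} A. Cui, H. Li, M. Wen, and J. Peng, ``Recovering sparse nonnegative signals via non-convex fraction function penalty,'' arXiv:1707.06576.
\bibitem{li} H. Li, Q. Zhang, A. Cui, and J. Peng, ``Minimization of fraction function penalty in compressed sensing,'' arXiv:1705.06048.
\bibitem{bmr} P. S. Bradley, O. L. Mangasarian, and J. B. Rosen, ``Parsimonious least norm approximation,'' \emph{Comput. Optim. Appl.}, vol. 11, 1998.
\bibitem{rss} F. Rinaldi, F. Schoen, and M. Sciandrone, ``Concave programming for minimizing the zero-norm over polyhedral sets,'' \emph{Comput. Optim. Appl.}, vol. 46, 2010.
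\bibitem{fm} G. M. Fung and O. L. Mangasarian, ``Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$,'' \emph{J. Optim. Theory Appl.}, vol. 151, 2011.
\bibitem{pyl} J. Peng, S. Yue, and H. Li, ``NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing,'' arXiv:1501.02018.
\bibitem{lethi} H. A. Le Thi, T. Pham Dinh, H. M. Le, and X. T. Vo, ``DC approximation approaches for sparse optimization,'' arXiv:1407.0286.
\bibitem{ycx} L. Yang, X. Chen, and S. Xiang, ``Sparse solutions of a class of constrained optimization problems,'' arXiv:1907.00880.
\bibitem{pc} L. Pan and X. Chen, ``Group sparse optimization for images recovery using capped folded concave functions,'' \emph{SIAM J. Imaging Sci.}, vol. 14, 2021.
\bibitem{st} D. A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol. 51, 2004.
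\bibitem{bv} R. Beier and B. V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
\bibitem{fr} M. P. Friedlander, ``Smoothed analysis of stability radii over 0/1 polytopes,'' arXiv:2611.01584.
\bibitem{cxy} X. Chen, F. Xu, and Y. Ye, ``Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization,'' \emph{SIAM J. Sci. Comput.}, vol. 32, 2010.
\bibitem{afm} S. Arya, G. D. da Fonseca, and D. M. Mount, ``Polytope approximation and the Mahler volume,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2012.
\bibitem{jog} V. Jog, ``Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications,'' arXiv:2006.09568.
\bibitem{nayar} P. Nayar, ``Reverse isoperimetric inequalities for parallel sets,'' arXiv:2102.03680.
\end{thebibliography}

\end{document}
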